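# Least-Squares Neural Network (LSNN) Method for Linear Advection-Reaction Equation: The Sharp Regularity Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi, and Liu analyzed the least-squares ReLU neural network (LSNN) method for advection-reaction problems with a continuous velocity field and a solution that jumps across an interface. This paper determines how much continuity the method needs. In three or more dimensions, convergence to bounded solutions of bounded variation holds for all admissible fields with modulus of continuity $\omega$ if and only if $\int_0^1\omega(r)^{-2}dr=\infty$. The critical Hölder exponent is therefore $1/2$. For an interface of fractal codimension $\kappa$, it is $1-\kappa/2$. We also find the exact worst-case error of a transition layer of given width.

Below the threshold, we construct incompressible fields with exactly one streamline through every point, for which the only bounded solution is a step function but the approximations converge to a nearly constant function. This happens even for a plane interface, at every depth, and also for conforming least-squares finite elements. For such fields, minimizing the residual in $L^1$ always converges, and no exponent $p>1$ has this property.

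## 1. Introduction

Throughout, $\Omega\subset\mathbb R^d$ ($d\ge2$) is a bounded Lipschitz domain with boundary $\Gamma$ and outward unit normal $\mathbf n$. We study the linear advection-reaction problem

$$
u_\beta+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-=\{x\in\Gamma:\beta\cdot\mathbf n<0\}, \tag{1.1}
$$

where $u_\beta=\beta\cdot\nabla u$. The velocity $\beta$ and the coefficient $\gamma$ are continuous on $\bar\Omega$, $f\in L^2(\Omega)$, and $g\in L^2(\Gamma_-)$. A jump in $g$ is carried along the streamlines of $\beta$ and sweeps out an interface.

The least-squares ReLU neural network (LSNN) method of Cai, Chen, and Liu [8] minimizes the $L^2$ residual functional of [5, 12] over ReLU neural network (NN) functions. Cai, Choi, and Liu [9] treated general interfaces formed by streamlines of a continuous field. Their analysis rests on [9, Lemma 4.3], which approximates a step function to within $C\sqrt\varepsilon$ in the graph norm by a network with a transition layer of width $\varepsilon$. Its proof takes the component of $\beta$ normal to the layer to be at most $\varepsilon$. This is a Lipschitz-type condition and does not follow from continuity. It thus remained to decide for which fields and interfaces the method converges.

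The first purpose of this paper is to give the sharp condition. Suppose that $\beta$ has modulus of continuity $\omega$ and that the interface has codimension $\kappa\in(0,1]$. A piecewise smooth interface has $\kappa=1$. Put

$$
R(\varepsilon)=\int_\varepsilon^1\frac{r^{1-\kappa}}{\omega(r)^2}\,dr. \tag{1.2}
$$

Under the assumptions of Section 3, the method converges if $R(0)=\infty$ (Theorem 4.3). For $d\ge3$, it can fail whenever $R(0)<\infty$ (Theorem 5.4). The quantity that replaces $\sqrt\varepsilon$ is $R(\varepsilon)^{-1/2}$. For $\beta\in C^\alpha$ and a plane interface, the worst-case error of networks with slope at most $1/\varepsilon$ has exact order

$$
\varepsilon^{\alpha-1/2}\quad(\tfrac12<\alpha<1),\qquad |\log\varepsilon|^{-1/2}\quad(\alpha=\tfrac12),\qquad 1\quad(0<\alpha<\tfrac12).
$$

For solutions in $H^s$, the sharp condition is $\alpha+s\ge1$ (Theorems 4.3 and 5.5).

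The second purpose is to show that the failure is caused by the least-squares principle. Our counterexamples are divergence free, their streamlines are unique, and their bounded solutions are unique. The functional is coercive on the trial functions and is evaluated exactly. Nevertheless, the approximations converge to a function that can be made arbitrarily close to a constant. Replacing the $L^2$ norm of the residual by the $L^1$ norm restores convergence for all such fields and all data (Theorem 6.1).

Known difficulties with neural residual minimization include finite sampling [19] and spurious critical points [15]. Convergence theories such as [23] assume that the solution can be approximated in the graph norm. Here that assumption fails, which is a Lavrentiev phenomenon in the sense of [26]. Residual minimization in $L^1$ for first-order equations was developed by Guermond [18].

Our positive results start from the commutator method of Friedrichs [16] and DiPerna and Lions [14], in the difference form used in [11]. Bouchut and Crippa [7] showed that density of smooth functions in the graph norm is equivalent to forward and backward uniqueness. Hence the nonuniqueness examples of Aizenman [1] and Depauw [13] already imply that some element of the graph space cannot be approximated; see also [2, 20]. What is new here is the sharp threshold for a prescribed interface, together with failure in the presence of a unique classical flow.

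Our construction borrows the self-similar cascade of [1, 2, 13] and the concentration in time of Cheskidov and Luo [10]. Signed solutions in the presence of a unique flow were considered in [3], and counterexamples with bounded Borel fields were given in [6]. For $\kappa=1$, the condition $R(0)=\infty$ coincides with that of Yamada and Watanabe [25] for stochastic differential equations, although we use no probability.

Section 2 recalls ReLU NN functions. Section 3 identifies the limit of the LSNN method, and Section 4 proves the error estimates. Section 5 contains the counterexamples, and Section 6 treats the $L^1$ functional.

## 2. ReLU NN functions

Let $\sigma(t)=\max\{0,t\}$. For $L\ge2$, a ReLU NN function of depth $L$ is a composition of $L$ affine maps, with $\sigma$ applied componentwise after each of the first $L-1$. As in [9], $\mathcal M(L,n)$ denotes the set of such functions $\mathbb R^d\to\mathbb R$ with $n$ hidden neurons in total. These sets increase with $n$. Their union $\mathcal M(L)$ consists of Lipschitz functions.

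We write $C^1(\bar\Omega)$ for the restrictions of functions in $C^1(\mathbb R^d)$. The following fact is standard (cf. [21]).

**Proposition 2.1.** *Every function in $C^1(\bar\Omega)$ is a limit in $W^{1,\infty}(\Omega)$ of functions in $\mathcal M(L)$.*

*Proof.* Polynomials are dense in $C^1(\bar\Omega)$, and each is a linear combination of powers $(\xi\cdot x)^k$. Piecewise linear interpolants of $t^k$ converge in $W^{1,\infty}$ on bounded intervals. This proves the case $L=2$. The identity $t=\sigma(t)-\sigma(-t)$ gives $\mathcal M(2)\subset\mathcal M(L)$. ∎

## 3. The LSNN method

Let $\|\cdot\|$ be the $L^2(\Omega)$ norm, and let $\langle v,w\rangle_{-\beta}=\int_{\Gamma_-}|\beta\cdot\mathbf n|\,vw$, with norm $\|\cdot\|_{-\beta}$. For $\mathbf f=(f,g)$, the least-squares functional and the graph norm are

$$
\mathcal L(v;\mathbf f)=\|v_\beta+\gamma v-f\|^2+\|v-g\|_{-\beta}^2,\qquad |||v|||^2=\|v\|^2+\|v_\beta\|^2 .
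$$

We call the problem *admissible* if $\nabla\cdot\beta\in L^\infty(\Omega)$, the set $\Gamma_-$ is relatively open in $\Gamma$, and there are $c_1,c_2>0$ with

$$
c_1|||v|||^2\le\mathcal L(v;\mathbf 0)\le c_2|||v|||^2\qquad\text{for all }v\in C^1(\bar\Omega). \tag{3.1}
$$

This is the norm equivalence used in [9], required only for smooth functions. Admissibility is assumed in Sections 3 and 4.

For $v\in L^2(\Omega)$, interpret $v_\beta$ as the distribution $\nabla\cdot(\beta v)-v\nabla\cdot\beta$. Then $V_\beta=\{v\in L^2:v_\beta\in L^2\}$ is a Hilbert space. A *weak solution* of (1.1) is a function $u\in V_\beta$ such that $u_\beta+\gamma u=f$ and

$$
\int_\Omega\big(u_\beta\phi+u\phi_\beta+u\phi\,\nabla\cdot\beta\big)=-\langle g,\phi\rangle_{-\beta} \tag{3.2}
$$

for all $\phi\in C^1(\bar\Omega)$ that vanish on $\Gamma\setminus\Gamma_-$.

Let $H_\beta$ be the closure of $C^1(\bar\Omega)$ in $V_\beta$. It contains all Lipschitz functions. By (3.1), the inflow trace and $\mathcal L$ extend continuously to $H_\beta$.

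A minimizer over $\mathcal M(L,n)$ need not exist. We therefore call $u_n\in\mathcal M(L,n)$ an *LSNN sequence* if

$$
\mathcal L(u_n;\mathbf f)-\inf_{v\in\mathcal M(L,n)}\mathcal L(v;\mathbf f)\to0\qquad(n\to\infty).
$$

**Lemma 3.1.** *The functional $\mathcal L(\cdot;\mathbf f)$ has a unique minimizer $u_*$ in $H_\beta$. Every LSNN sequence, of any depth $L\ge2$, converges to $u_*$ in the graph norm. A weak solution $u$ equals $u_*$ if and only if $u\in H_\beta$, and in that case $\mathcal L(u_*;\mathbf f)=0$.*

*Proof.* By (3.1) and the projection theorem, $u_*$ exists and is unique, and

$$
\mathcal L(v;\mathbf f)=\mathcal L(u_*;\mathbf f)+\mathcal L(v-u_*;\mathbf 0)\qquad(v\in H_\beta).
$$

Proposition 2.1 shows that $\mathcal M(L)$ is dense in $H_\beta$. Hence $\mathcal L(u_n-u_*;\mathbf 0)\to0$.

By Green's formula and continuity, every $u\in H_\beta$ satisfies (3.2) with its inflow trace in place of $g$. If $u$ is also a weak solution, that trace is $g$. Then $\mathcal L(u;\mathbf f)=0$, so $u=u_*$. The converse is immediate. ∎

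**Remark 3.2.** Only density was used. Continuous finite elements, polynomials, and tanh networks have the same limit $u_*$. Thus our convergence and nonconvergence results apply to them as well. We do not consider quadrature or the difference operator of [9].

## 4. Error estimates

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and is positive elsewhere. We write $\beta\in C^\omega$ if $|\beta(x)-\beta(y)|\le C\omega(|x-y|)$. Since $\omega(r)/r$ is nonincreasing, the substitution $r\mapsto r/2$ in (1.2) gives

$$
R(\varepsilon/2)\le3R(\varepsilon)\qquad(0<\varepsilon\le\tfrac12). \tag{4.1}
$$

Let $\Omega_h$ be the set of $x$ for which the segment $[x,x+h]$ lies in $\Omega$. Denote by $\mathcal B^\kappa$ the class of bounded functions $u$ with

$$
\int_{\Omega_h}|u(x+h)-u(x)|\,dx\le C|h|^\kappa\qquad(|h|\le1).
$$

Then $\mathcal B^1=BV\cap L^\infty$. A piecewise Lipschitz function belongs to $\mathcal B^\kappa$ if the $r$-neighborhood of its interface has volume $O(r^\kappa)$.

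We use a mollifier that samples only inside $\Omega$. Since $\Omega$ is Lipschitz, there are a finite open cover $\{O_j\}$ of $\bar\Omega$ and open balls $B_j\subset B(0,1)$ such that

$$
x+rz\in\Omega\qquad(x\in O_j\cap\bar\Omega,\ z\in B_j,\ 0<r\le1).
$$

Take a smooth partition of unity $\{\varphi_j\}$ subordinate to the cover and probability densities $\eta_j\in C_c^\infty(B_j)$. Define

$$
\eta(x,z)=\sum_j\varphi_j(x)\eta_j(z),\qquad S_ru(x)=\int\eta(x,z)\,u(x+rz)\,dz .
$$

The operators $S_r$ map $L^2(\Omega)$ into $C^1(\bar\Omega)$. They are uniformly bounded on $L^2(\Omega)$ and tend strongly to the identity as $r\to0$.

**Lemma 4.1.** *Let $\beta\in C^\omega$, $u\in V_\beta$, and $0<r\le1$. Put*

$$
o_r(x)=\int_{|z|\le1}\mathbf 1_{\Omega_{rz}}(x)\,|u(x+rz)-u(x)|\,dz .
$$

*Then, almost everywhere in $\Omega$,*

$$
|S_ru-u|+|(S_ru)_\beta-S_r(u_\beta)|\le C\,\frac{\omega(r)}{r}\,o_r .
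$$

*Proof.* For fixed $x$, the function $y\mapsto\eta(x,(y-x)/r)$ is a test function in $\Omega$. Differentiating $S_ru$ and using the definition of $u_\beta$, we obtain

$$
(S_ru)_\beta(x)-S_r(u_\beta)(x)=\int K_r(x,z)\,u(x+rz)\,dz,
$$

where

$$
K_r=\beta(x)\cdot\nabla_x\eta+\frac{\beta(x+rz)-\beta(x)}{r}\cdot\nabla_z\eta+\eta\,(\nabla\cdot\beta)(x+rz).
$$

The choice $u=1$ shows that $\int K_r\,dz=0$. We may therefore subtract $u(x)$ inside the integral. Since $\omega(r)/r\ge\omega(1)$, both $|K_r|$ and $\eta$ are at most $C\omega(r)/r$. Both vanish unless $|z|\le1$ and $x\in\Omega_{rz}$. The lemma follows. ∎

A single value of $r$ does not give the sharp condition. We spread the transition over all scales between $\varepsilon$ and $1$ by setting

$$
P_\varepsilon u=\frac1{R(\varepsilon)}\int_\varepsilon^1S_ru\;\frac{r^{1-\kappa}}{\omega(r)^2}\,dr .
$$

**Lemma 4.2.** *Let $\beta\in C^\omega$, $u\in V_\beta\cap\mathcal B^\kappa$, and $0<\varepsilon\le1/2$. Then $\|\nabla P_\varepsilon u\|_\infty\le C/\varepsilon$ and*

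$$
|||u-P_\varepsilon u|||\le C\,R(\varepsilon)^{-1/2}+\|u_\beta-P_\varepsilon(u_\beta)\|,
$$

*with $C$ independent of $\varepsilon$.*

*Proof.* The gradient bound follows from $\|\nabla S_ru\|_\infty\le C\|u\|_\infty/r$. By Lemma 4.1, it remains to estimate the $L^2$ norm of

$$
G=\frac1{R(\varepsilon)}\int_\varepsilon^1\frac{r^{1-\kappa}}{\omega(r)}\,o_r\,\frac{dr}r .
$$

We have $\|o_r\|_\infty\le C$ and $\|o_r\|_{L^1}\le Cr^\kappa$. Hence

$$
\int_\Omega o_ro_{r'}\le C\min\{r,r'\}^\kappa=C(rr')^{\kappa/2}e^{-\frac\kappa2|\log r-\log r'|}.
$$

Put $a(r)=r^{1-\kappa/2}/\omega(r)$, so that $\int_\varepsilon^1a(r)^2\,dr/r=R(\varepsilon)$. Young's convolution inequality in the variable $\log r$ gives

$$
\|G\|^2\le\frac{C}{R(\varepsilon)^2}\int_\varepsilon^1\!\!\int_\varepsilon^1a(r)a(r')\,e^{-\frac\kappa2|\log r-\log r'|}\,\frac{dr}r\frac{dr'}{r'}\le\frac{C}{R(\varepsilon)}.\qquad∎
$$

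**Theorem 4.3.** *Let $u$ be a weak solution of an admissible problem. Every LSNN sequence converges to $u$ in the graph norm in each of the following cases:*

*(a) $\beta\in C^\omega$, $u\in\mathcal B^\kappa$, and $R(0)=\infty$;*

*(b) $\beta\in C^\alpha$ and $u\in H^s(\Omega)$, where $\alpha,s\in(0,1)$ and $\alpha+s\ge1$.*

*Proof.* By Lemma 3.1, it suffices to show that $u\in H_\beta$.

In case (a), fix $r_0>0$. The scales $r>r_0$ have total weight $R(r_0)/R(\varepsilon)$ in $P_\varepsilon$, and this tends to zero. Therefore $P_\varepsilon(u_\beta)\to u_\beta$ in $L^2$. Lemma 4.2 now gives $P_\varepsilon u\to u$ in $V_\beta$.

In case (b), $\|o_r\|\le Cr^s$. By Lemma 4.1, the functions $S_ru$ are bounded in $H_\beta$. They converge to $u$ in $L^2$, so weak compactness gives $u\in H_\beta$. ∎

**Remark 4.4.** For a step function $\chi\in\mathcal B^\kappa$ with $\chi_\beta=0$, define

$$
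E(\varepsilon)=\inf\big\{|||\chi-v|||:\ v\in\mathcal M(L),\ \|\nabla v\|_{L^\infty(\Omega)}\le1/\varepsilon\big\}.
$$

Lemma 4.2, Proposition 2.1, and (4.1) yield

$$
E(\varepsilon)\le C\,R(\varepsilon)^{-1/2}\qquad(0<\varepsilon\le\tfrac12). \tag{4.2}
$$

For Lipschitz fields and $\kappa=1$, this is the order $\sqrt\varepsilon$ stated in [9].

## 5. Counterexamples

In this section the first coordinate is denoted by $t$, and the first component of $\beta$ is $1$.

### 5.1. A two-dimensional problem with merging streamlines

A simple example shows where the integral (1.2) comes from. Suppose that $\int_0^1\omega^{-2}<\infty$. On $(0,1)\times(-1,1)$, let

$$
\beta(t,y)=\big(1,-\operatorname{sgn}(y)\,\omega(|y|)\big),\qquad \chi=\operatorname{sgn}y .
$$

The function $w=\operatorname{sgn}(y)/\omega(|y|)$ lies in $L^2$, and $w\beta=(w,-1)$ is divergence free. For Lipschitz $v$ and a test function $\phi$, it follows that

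$$
\int w\phi\,v_\beta=\int v\,(\phi_y-w\phi_t).
$$

If $v\to\chi$ and $v_\beta\to0$ in $L^2$, we would obtain $\int\phi(t,0)\,dt=0$ for every $\phi$. Thus $\chi$ is not a graph-norm limit of networks.

This field has unbounded divergence, and its streamlines run into the interface. The next examples have neither defect.

### 5.2. Incompressible fields with unique streamlines

From now on, $D=(0,1)^{d-1}$ and $\Omega=(0,1)\times D$. We call $\beta=(1,b(t,x))$ *Lagrangian* if the following hold.

1. The field $b$ is continuous on $\bar\Omega$, divergence free in $x$, and tangent to the faces of $D$.
2. There are volume-preserving homeomorphisms $X_t$ of $\bar D$, jointly continuous in $(t,a)$ and with $X_0=\mathrm{id}$, such that the solutions of $x'=b(t,x)$ on any time interval are exactly the curves $t\mapsto X_t(a)$.

For such a field, $\Gamma_-=\{0\}\times D$. If $v\in C^1(\bar\Omega)$ and $V(t,a)=v(t,X_t(a))$, then

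$$
\partial_tV(t,a)=v_\beta(t,X_t(a)). \tag{5.1}
$$

We use the superposition principle [4, Lemma 8.1.2 and Theorem 8.2.1]. It states that a family of probability measures solving the continuity equation with a bounded Borel field agrees, for almost every time, with the time marginals of a probability measure on the integral curves of that field.

**Lemma 5.1.** *Let $\beta$ be Lagrangian, $\gamma=f=0$, and $g\in L^\infty(D)$. The problem is admissible, with $c_1=1/3$ and $c_2=3$. Its only bounded weak solution is $u(t,x)=g(X_t^{-1}(x))$. Moreover, $\mathcal L(v;\mathbf f)\le3|||u-v|||^2$ for all Lipschitz $v$.*

*Proof.* By (5.1) and preservation of volume, $\big|\,\|v\|-\|v\|_{-\beta}\big|\le\|v_\beta\|$. This gives (3.1). Applying (5.1) to test functions shows that $u$ is a weak solution. Applying it to $V(t,a)-g(a)$ gives

$$
\|v-g\|_{-\beta}\le\|v-u\|+\|v_\beta\|,
$$

first for smooth $v$ and then, by density, for Lipschitz $v$. This proves the last assertion.

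Suppose that $w\ne0$ is the difference of two bounded weak solutions. Then $\int w\phi_\beta=0$ whenever $\phi$ vanishes at $t=1$ and on the lateral faces. The lateral condition can be dropped. Indeed, $b$ is continuous and tangent to these faces, so standard cutoffs $\theta_r$ at distance $r$ from them satisfy $\|b\cdot\nabla\theta_r\|_{L^1}\to0$.

Thus $(1+w/\|w\|_\infty)\mathbf 1_D$ is a nonnegative solution of the continuity equation with initial value $\mathbf 1_D$. By superposition and uniqueness of streamlines, it is the image of $\mathbf 1_D$ under $X_t$. That image is $\mathbf 1_D$, which contradicts $w\ne0$. ∎

We carry out the constructions for $d=3$. For $d>3$, let $b$ be independent of the additional variables and have no components in their directions. The inequalities below are then integrated over those variables.

The building block is a flow that returns every particle to its starting point. Its residual nevertheless controls differences *between* streamlines. For open $U\subset\mathbb R^2$, write $U^{r}=\{x:\operatorname{dist}(x,\mathbb R^2\setminus U)>40r\}$.

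**Proposition 5.2.** *Let $0<\alpha<1$, $1<p<\infty$, and $q=p/(p-1)$. Let $U\subset\mathbb R^2$ be bounded and open, let $T=(t_0,t_0+\tau)$, and let $h\in\mathbb R^2$ have length $\ell\in(0,\tau]$. There is a field $b$ on $\mathbb R\times\mathbb R^2$ with the following properties, where $C$ depends only on $\alpha$ and $p$.*

*(i) The field is divergence free, vanishes outside $T\times U$, and satisfies*

$$
|b(P)-b(P')|\le C\,\frac\ell\tau\,\min\Big\{1,\frac{|P-P'|}{\ell}\Big\}^\alpha\qquad(P,P'\in\mathbb R^3).
$$

*(ii) The solutions of $x'=b(t,x)$ are exactly the curves $X_t(a)$ of a jointly continuous family of area-preserving homeomorphisms. Also, $X_t(a)=a$ unless $(t,a)\in T\times U$.*

*(iii) With $\beta=(1,b)$, every $v\in C^1(\mathbb R^3)$ satisfies*

$$
\int_{U^{\ell}}|v(t_0,x+h)-v(t_0,x)|\,dx\le C\,(\tau|U|)^{1/q}\,\|v_\beta\|_{L^p(T\times U)}. \tag{5.2}
$$

*Proof.* Rotate coordinates so that $h=\ell e_2$. Let $J$ be the counterclockwise quarter turn.

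*Step 1: twists.* Fix a smooth function $\psi$ that equals $1$ on $[0,7]$ and $0$ on $[8,\infty)$. For a finite set $Z$ of points at mutual distance at least $16$, put

$$
F_Z(z)=\frac\pi2\sum_{c\in Z}\psi(|z-c|)\,J(z-c).
$$

This field is divergence free. Its time-one map rotates each disc $B(c,7)$ rigidly by a quarter turn. Its time-$\theta$ maps, for $|\theta|\le1$, have Lipschitz constant at most an absolute constant $C_0\ge1$.

Fix an integer $N>4C_0$, and define $\lambda$ by $(\lambda N)^{1-\alpha}=8N^q$. Then $\lambda>8$. For $k\ge0$, set

$$
\ell_k=\ell(\lambda N)^{-k},\quad\tau_k=\tau(8N^q)^{-k},\quad A_k=\ell_kJ^k\operatorname{diag}(\lambda^{-1},1),\quad h_k=A_ke_2 .
$$

Thus $h_0=h$, $|h_k|=\ell_k$, and

$$
A_kJe_2=Nh_{k+1}. \tag{5.3}
$$

The lattice $8\mathbb Z^2$ is the union of four cosets of $16\mathbb Z^2$. Let $Z_{k,j}$ consist of the points $c$ of the $j$th coset for which the ellipse $A_k\bar B(c,8)$ lies in $U$. Define

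$$
F_{k,j}(x)=A_kF_{Z_{k,j}}(A_k^{-1}x),
$$

and let $\Phi_{k,j}^\theta$ be the time-$\theta$ map of this field. For $|\theta|\le1$, this map preserves area, moves points by at most $16\ell_k$, and has Lipschitz constant at most $C_0\lambda$.

*Step 2: the field.* The only interval of level $0$ is $\bar T$. Divide each interval of level $k$ into four quarters. At the center of each quarter, place a closed interval of level $k+1$ and length $\tau_{k+1}$. The union $T_k$ of the $4^k$ intervals of level $k$ has measure

$$
|T_k|=\tau(2N^q)^{-k}. \tag{5.4}
$$

Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac14,\frac34]$. Let $\zeta_S$ be its affine rescaling to an interval $S$. On the $j$th quarter $S$ of each interval of level $k$, put

$$
b_k(t,x)=\zeta_S'(t)F_{k,j}(x),
$$

and put $b_k=0$ outside $T_k$. The flow $\Psi_t^k$ of $b_k$ is $\Phi_{k,j}^{\zeta_S(t)}$ on $S$ and is the identity outside $T_k$. It performs a twist, rests during the interval of the next level, and then undoes the twist. In particular, $b_k=0$ on $T_{k+1}$.

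Let $b=\sum_kb_k$. Since $\ell_k\le\tau_k$, we have

$$
|b_k|\le C\frac{\ell_k}{\tau_k}=C\frac\ell\tau\Big(\frac{\ell_k}\ell\Big)^\alpha,\qquad|\nabla_{t,x}b_k|\le\frac C{\tau_k}.
$$

Hence the series converges uniformly, and each $b_k$ satisfies the estimate in (i). At any point at most one term is nonzero. The sum therefore satisfies the same estimate with twice the constant.

*Step 3: streamlines.* Let $X_t^k$ be the flow of $b_0+\dots+b_{k-1}$ from time $t_0$, and let $Y_t^k$ be its inverse. The map $X_t^k$ is constant in $t$ on each interval of level $k$. Hence $X_t^{k+1}=\Psi_t^k\circ X_t^k$. It follows that

$$
|\nabla Y_t^k|\le(C_0\lambda)^k,\qquad|X_t^{k+1}-X_t^k|\le16\ell_k,\qquad|Y_t^{k+1}-Y_t^k|\le16\ell\,(C_0/N)^k. \tag{5.5}
$$

Both sequences converge uniformly. Their limits $X_t$ and $Y_t$ are continuous, mutually inverse, and area preserving. Passing to the limit in the integral equation shows that each curve $X_t(a)$ solves $x'=b(t,x)$.

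Conversely, let $x(t)$ be any solution. Then

$$
\frac d{dt}Y_t^k(x(t))=\nabla Y_t^k(x(t))\sum_{i\ge k}b_i(t,x(t)).
$$

Since $\int\sup_x|b_i|\,dt\le C4^i\ell_i$, the total variation of $Y_t^k(x(t))$ is at most $C\ell(4C_0/N)^k$. This tends to zero. Thus $Y_t(x(t))$ is constant, which proves (ii).

*Step 4: the inequality.* For an interval $S$ of level $k$ with left endpoint $t_S$, let

$$
\Delta(S)=\int_{U^{\ell_k}}|v(t_S,x+h_k)-v(t_S,x)|\,dx .
$$

Let $S_1,\dots,S_4$ be its subintervals of level $k+1$. By Step 3, the flow of $b$ from $t_S$ to $t_{S_j}$ is exactly $\Phi_j:=\Phi^1_{k,j}$.

Given $x\in U^{\ell_k}$, choose $c\in8\mathbb Z^2$ within distance $4\sqrt2<6$ of $A_k^{-1}x$. Both $x$ and $x+h_k$ lie in $A_kB(c,7)$. The ellipse $A_k\bar B(c,8)$ has diameter $16\ell_k$, so it lies in $U^{\ell_{k+1}}$. In particular, $c\in Z_{k,j}$ for some $j$, and (5.3) gives

$$
\Phi_j(x+h_k)=\Phi_j(x)+Nh_{k+1}.
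$$

The segment between these two image points lies in the same ellipse.

Follow $x$ and $x+h_k$ along their streamlines from $t_S$ to $t_{S_j}$. Then divide the segment between their images into $N$ steps of $h_{k+1}$. Integrating over $x$, and using (5.1) and preservation of area, we obtain

$$
\Delta(S)\le2\|v_\beta\|_{L^1(S\times U)}+N\sum_{j=1}^4\Delta(S_j).
$$

After $K$ iterations,

$$
\Delta(\bar T)\le2\sum_{k<K}N^k\|v_\beta\|_{L^1(T_k\times U)}+(4N)^K\ell_K\,|U|\,\|\nabla v\|_{L^\infty(T\times U)} .
$$

The last term tends to zero, because $(4N)^K\ell_K=\ell(4/\lambda)^K$. By (5.4) and Hölder's inequality,

$$
N^k\|v_\beta\|_{L^1(T_k\times U)}\le2^{-k/q}(\tau|U|)^{1/q}\|v_\beta\|_{L^p(T\times U)}.
$$

Summing over $k$ proves (5.2). ∎

### 5.3. A problem with a discontinuity interface

Let $\Sigma$ be a relatively closed subset of the square $D$. We call $I=(0,1)\times\Sigma$ a *regular interface of codimension $\kappa$* if the following conditions hold for some constant $C$.

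* **(R1)** The set $D\setminus\Sigma$ has exactly two components $D_\pm$, with base points $a_\pm\in D_\pm$. For each sign, every $\xi\in\Sigma$ is joined to $a_\pm$ by a path in $D_\pm\cup\{\xi\}$ whose points satisfy $|x-\xi|\le C\operatorname{dist}(x,\partial D_\pm)$.
* **(R2)** There is a probability measure $\mu$ on $\Sigma$ with $C^{-1}r^{2-\kappa}\le\mu(B(\xi,r))\le Cr^{2-\kappa}$ for $\xi\in\Sigma$ and $0<r\le1$.

A plane bisecting the cube parallel to a lateral face and a circular cylinder are examples with $\kappa=1$. Snowflake curves give examples for every $\kappa\in(0,1)$, since they are Ahlfors regular quasicircles [17, 22]. By (R2), the $r$-neighborhood of $\Sigma$ has area $O(r^\kappa)$. Hence step functions across $I$ belong to $\mathcal B^\kappa$.

We use the Whitney decomposition [24, Chapter VI]. It writes $D\setminus\Sigma$ as a union of closed dyadic squares $Q$ with disjoint interiors and

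$$
\operatorname{diam}Q\le\operatorname{dist}(Q,\Sigma\cup\partial D)\le4\operatorname{diam}Q .
$$

Let $\ell_Q$ be the side of $Q$, and let $U_Q$ be the concentric open square of side $\frac54\ell_Q$. Points of $U_Q$ have distance between $\frac78\operatorname{diam}Q$ and $\frac{41}8\operatorname{diam}Q$ from $\Sigma\cup\partial D$. Consequently, if $U_Q$ meets $U_{Q'}$, the sides of $Q$ and $Q'$ differ by a factor of at most $4$. Each $U_Q$ therefore meets a bounded number of the others.

**Lemma 5.3.** *Let $I$ be a regular interface of codimension $\kappa$, and assume that*

$$
\omega(r)/r^\alpha\ \text{ is nonincreasing for some }\alpha\in(0,1). \tag{5.6}
$$

*There is a Lagrangian field $\beta=(1,b)$, with $b\in C^\omega(\mathbb R^3)$ vanishing outside $\Omega\setminus I$, whose flow preserves $D_+$ and $D_-$ and which has the following property. For any Whitney squares $Q,Q'$, there is a constant $C_{Q,Q'}$ such that*

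$$
\Big|\frac1{|Q|}\int_Qv(0,x)\,dx-\frac1{|Q'|}\int_{Q'}v(0,x)\,dx\Big|\le C_{Q,Q'}\Big(R(r)^{1/2}\|v_\beta\|+r\|\nabla v\|_\infty\Big) \tag{5.7}
$$

*for all Lipschitz $v$ and all $0<r\le1/2$. The two squares may lie on opposite sides of $\Sigma$.*

*Proof. Step 1: disjoint blocks.* Let $\tau_Q$ be the largest power of $2$ not exceeding $\omega(1)\ell_Q/\omega(\ell_Q)$. Then $\ell_Q\le\tau_Q\le1$. If $U_Q$ meets $U_{Q'}$, the numbers $\tau_Q$ and $\tau_{Q'}$ differ by a factor of at most $4$.

Fix a large power of two $M\ge1024$. To each pair $(Q,i)$, $i=1,2$, we assign a periodic set of times

$$
\mathcal T_{Q,i}=\tau_Q\Big(\mathbb Z+\Big(\frac\nu M,\frac{\nu+1}M\Big)\Big),\qquad\nu\in\{0,\dots,M-1\}.
$$

We require distinct pairs to receive disjoint sets whenever their squares $U_Q$ meet. Enumerate the pairs and choose $\nu$ successively. There are boundedly many earlier conflicting pairs, and each excludes at most eight values of $\nu$. The choice is therefore possible when $M$ is large.

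For each component $T\subset(0,1)$ of $\mathcal T_{Q,i}$, apply Proposition 5.2 on $T\times U_Q$ with $p=2$ and $h=(\ell_Q/M)e_i$. Let $b$ be the sum of the resulting fields. The open blocks $T\times U_Q$ are pairwise disjoint. By (5.6), each summand has modulus at most

$$
C\omega(\ell_Q)\min\{1,\rho/\ell_Q\}^\alpha\le C\omega(\rho)
$$

at distance $\rho$. Only finitely many blocks exceed any given size, so the sum converges uniformly. Thus $b$ is divergence free and belongs to $C^\omega$.

*Step 2: streamlines.* Since $b$ is bounded and continuous, every streamline extends to $[0,1]$. Suppose that it meets a block $T\times U_Q$. By Proposition 5.2(ii), it stays in $U_Q$ throughout $\bar T$ and has the same position at both ends of $T$.

The intervals of the visited blocks are disjoint, and $x'=0$ outside their union. Integrating $x'$ shows that $x(t)=x(0)$ outside that union. Hence $x(t)=X_t(x(0))$, where $X_t(a)$ is the flow of the block containing $(t,a)$, and $X_t(a)=a$ if there is no such block.

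Each $X_t$ is an area-preserving bijection that preserves $D_\pm$. It and its inverse are jointly continuous, because the displacements of the block flows tend to zero with the block size. Thus $\beta$ is Lagrangian. Also, $X_t$ is the identity on $U_Q$ at the initial time of every block $T\times U_Q$.

*Step 3: neighboring averages.* By mollification, it suffices to consider $v\in C^1(\bar\Omega)$. Let $V$ be as in (5.1), and let $m_A(t)$ be the mean of $V(t,\cdot)$ over a set $A$. Put

$$
w_Q=\|\partial_tV\|_{L^2((0,1)\times U_Q)},\qquad\text{so that}\qquad\sum_Qw_Q^2\le C\|v_\beta\|^2 .
$$

Divide the concentric square $\frac98Q$ into dyadic cells of side $\ell_Q/M$. These cells lie in the region of integration in (5.2) for the blocks of $Q$. Let $A$ and $A'=A+(\ell_Q/M)e_i$ be adjacent cells. Each period $\Pi=(j\tau_Q,(j+1)\tau_Q)\subset(0,1)$ contains a component of $\mathcal T_{Q,i}$. At its initial time, (5.2) gives

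$$
|m_A-m_{A'}|\le C\,\tau_Q^{1/2}\ell_Q^{-1}\,\|\partial_tV\|_{L^2(\Pi\times U_Q)} .
$$

By the Cauchy–Schwarz inequality, the variations of $m_A$ and $m_{A'}$ over $\Pi$ obey the same bound. The estimate therefore holds throughout $\Pi$. Squaring, integrating, and summing over the periods, we find

$$
\|m_A-m_{A'}\|_{L^2(0,1)}\le C\frac{\tau_Q}{\ell_Q}w_Q\le C\frac{w_Q}{\omega(\ell_Q)} .
$$

The number of cells is fixed, so this bound also holds for any two nonempty unions of cells.

Now let $Q$ and $Q'$ touch, with $\ell_{Q'}\le\ell_Q$. A dyadic subsquare of $Q'$ of side $\ell_{Q'}/16$ that touches $Q$ is a union of cells for both squares. Comparing both means with the mean over this subsquare gives

$$
\|m_Q-m_{Q'}\|_{L^2(0,1)}\le C\Big(\frac{w_Q}{\omega(\ell_Q)}+\frac{w_{Q'}}{\omega(\ell_{Q'})}\Big). \tag{5.8}
$$

*Step 4: crossing the interface.* Let $Q_\pm$ be Whitney squares containing $a_\pm$, and fix $\xi\in\Sigma$. Every square met by the paths in (R1) satisfies $\operatorname{dist}(\xi,Q)\le C_1\ell_Q$, with $C_1$ independent of $\xi$.

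From the squares met by each path, select a chain of distinct, consecutively touching squares. Start at $Q_\pm$ and stop at the first square of side at most $r$. On that last square $Q$, the flow moves points by at most $C\ell_Q$. Hence

$$
|m_Q(t)-v(t,\xi)|\le Cr\|\nabla v\|_\infty .
$$

Sum (5.8) along both chains, and integrate with respect to $\mu$. This gives

$$
\|m_{Q_+}-m_{Q_-}\|_{L^2(0,1)}\le C\sum_{\ell_Q>r/4}\frac{\mu_Q\,w_Q}{\omega(\ell_Q)}+Cr\|\nabla v\|_\infty,
$$

where $\mu_Q=\mu\{\xi:\operatorname{dist}(\xi,Q)\le C_1\ell_Q\}$.

By (R2), $\mu_Q\le C\ell_Q^{2-\kappa}$. Each $\xi$ is counted by boundedly many squares of a given side $\rho$, so $\sum_{\ell_Q=\rho}\mu_Q\le C$. Consequently, by (4.1),

$$
\sum_{\ell_Q>r/4}\frac{\mu_Q^2}{\omega(\ell_Q)^2}\le C\sum_{\substack{\rho\text{ dyadic}\\ r/4<\rho\le1}}\frac{\rho^{2-\kappa}}{\omega(\rho)^2}\le CR(r/8)\le CR(r).
$$

The Cauchy–Schwarz inequality now bounds $\|m_{Q_+}-m_{Q_-}\|_{L^2(0,1)}$ by the right-hand side of (5.7).

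Any other Whitney square is joined to $Q_+$ or $Q_-$ by a finite chain, to which (5.8) applies. Finally, $|m_Q(t)-m_Q(0)|\le\ell_Q^{-1}\|v_\beta\|$ and $R(r)\ge R(1/2)>0$. This proves (5.7). ∎

**Theorem 5.4.** *Let $I$ be a regular interface of codimension $\kappa$. Let $\chi$ take distinct constant values on its two sides, and let $\bar\chi$ be the mean of $\chi$. Take $\gamma=f=0$ and $g=\chi(0,\cdot)$.*

*(a) If $\omega$ satisfies (5.6), there is a Lagrangian field $\beta\in C^\omega$ for which $\chi$ is the only bounded weak solution and*

$$
c\,R(\varepsilon)^{-1/2}\le E(\varepsilon)\le C\,R(\varepsilon)^{-1/2}\qquad(0<\varepsilon\le\tfrac12),
$$

*with $c,C>0$ independent of $\varepsilon$ and of the depth.*

*(b) Let $\omega$ be any modulus with $R(0)<\infty$, and let $\delta>0$. There is a Lagrangian field $\beta\in C^\omega$ for which $\chi$ is the only bounded weak solution, but every LSNN sequence converges to a function $u_*$ with*

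$$
|||u_*-\bar\chi|||\le\delta .
$$

*Proof.* (a) Take the field of Lemma 5.3. Its flow preserves $D_\pm$, so Lemma 5.1 shows that $\chi$ is the only bounded weak solution. The upper bound is (4.2).

For the lower bound, let $\|\nabla v\|_\infty\le1/\varepsilon$, and denote the values of $\chi$ by $\chi_\pm$. Applying (5.7) to $Q_+$ and $Q_-$ gives

$$
|\chi_+-\chi_-|\le C\Big(\|v-g\|_{-\beta}+R(r)^{1/2}\|v_\beta\|+\frac r\varepsilon\Big).
$$

Choose $r$ to be a small fixed multiple of $\varepsilon$ and absorb the last term. By (4.1), $\mathcal L(v;\mathbf f)\ge c/R(\varepsilon)$. The last assertion of Lemma 5.1 completes the proof of (a).

(b) We first reduce to the case (5.6). Fix $\alpha\in(1-\kappa/2,1)$ and put

$$
\tilde\omega(r)=\inf_{0<\theta\le1}\theta^{-\alpha}\omega(\theta r).
$$

This function is concave and nondecreasing, $\tilde\omega\le\omega$, and $\tilde\omega(r)/r^\alpha$ is nonincreasing. Monotonicity of $\omega$ gives

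$$
\tilde\omega(r)^{-2}=r^{-2\alpha}\sup_{0<\rho\le r}\frac{\rho^{2\alpha}}{\omega(\rho)^2}\le2\alpha\,r^{-2\alpha}\int_0^r\frac{\rho^{2\alpha-1}}{\omega(\rho)^2}\,d\rho .
$$

Since $2\alpha+\kappa>2$, Fubini's theorem yields $\int_0^1r^{1-\kappa}\tilde\omega(r)^{-2}dr\le CR(0)$. In particular, $\tilde\omega$ is a modulus. We may replace $\omega$ by $\tilde\omega$.

Adding a constant to $g$ adds the same constant to $u_*$, so assume that $\bar\chi=0$. Choose a finite linear combination $g'$ of indicators of Whitney squares with

$$
\int_Dg'=0,\qquad\|g-g'\|_{L^2(D)}\le\delta/3 .
$$

For the field of Lemma 5.3, letting $r\to0$ in (5.7) gives a constant $C_2$ such that

$$
|\langle g',v\rangle_{-\beta}|\le C_2\|v_\beta\|\qquad\text{for all Lipschitz }v .
$$

Now replace $b(t,x)$ by $\theta^{-1}b(t/\theta,x)$, where $0<\theta<1$. The new field is still Lagrangian, belongs to $C^\omega$, and preserves $D_\pm$. Applying the last inequality to $v(\theta t,x)$ shows that its constant becomes $C_2\sqrt\theta$. Choose $\theta$ so that $C_2\sqrt\theta\le\delta/3$. By density,

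$$
|\langle g,v\rangle_{-\beta}|\le\frac\delta3\big(\|v\|_{-\beta}+\|v_\beta\|\big)\le\frac{\sqrt2\,\delta}3\,\mathcal L(v;\mathbf 0)^{1/2}\qquad(v\in H_\beta).
$$

The Euler–Lagrange equation for $u_*$, tested with $u_*$, reads $\mathcal L(u_*;\mathbf 0)=\langle g,u_*\rangle_{-\beta}$. Therefore $\mathcal L(u_*;\mathbf 0)\le2\delta^2/9$, and Lemma 5.1 gives $|||u_*|||\le\delta$. ∎

Together, Theorems 4.3(a) and 5.4(b) give an exact criterion for each regular interface. The method converges to the step solution for all admissible problems with $\beta\in C^\omega$ if and only if $R(0)=\infty$. For $\omega(r)=r^\alpha$, this means $\alpha\ge1-\kappa/2$.

### 5.4. A problem with smooth data

The next result shows that Theorem 4.3(b) is also sharp, even for continuous solutions.

**Theorem 5.5.** *Let $0<\alpha<1$, $1<p<\infty$, $\gamma=f=0$, and $g(x)=x_2$. There are a Lagrangian field $\beta\in C^\alpha$ and $c>0$ such that*

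$$
\|v_\beta\|_{L^p(\Omega)}+\|v-g\|_{L^1(\Gamma_-)}\ge c\qquad\text{for all Lipschitz }v. \tag{5.9}
$$

*If $p=2$ and $0<s<1-\alpha$, the field can be chosen so that the unique bounded solution $u$ belongs to $C^0(\bar\Omega)\cap H^s(\Omega)$. No LSNN sequence converges to $u$ in $L^2(\Omega)$.*

*Proof.* Apply Proposition 5.2 with $U=D$, $T=(0,1)$, and $h=e_2/100$. The set $U^\ell$ is nonempty, and $g(x+h)-g(x)=1/100$. Thus (5.2) and the triangle inequality give (5.9) for smooth $v$. Density gives it for Lipschitz $v$.

For $p=2$, it follows that $\mathcal L(u_*;\mathbf f)>0$. By Lemma 3.1, $u_*\ne u$.

It remains to check the regularity of $u=g\circ Y_t$, which is continuous. Write

$$
u=g+\sum_{k\ge0}z_k,\qquad z_k=g\circ Y_t^{k+1}-g\circ Y_t^k .
$$

The function $z_k$ vanishes for $t\notin T_k$, and $|T_k|\le N^{-2k}$. Each $g\circ Y_t^k$ is transported by a uniformly bounded field, so its time derivative is bounded by a constant times its spatial gradient. Hence (5.5) gives

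$$
\|z_k\|\le C(C_0/N^2)^k,\qquad\|z_k\|_{H^1}\le C(C_0/N^2)^k(\lambda N)^k .
$$

By interpolation and the definition of $\lambda$,

$$
\|z_k\|_{H^s}\le C\Big(C_0N^{-2}(8N^2)^{s/(1-\alpha)}\Big)^k .
$$

The construction allows any integer $N>4C_0$. Since $s<1-\alpha$, the last bound is summable when $N$ is large. ∎

**Remark 5.6.** For $p=2$ in this example, put $w=(u_*)_\beta$. The Euler–Lagrange equation is

$$
\int_\Omega wv_\beta=\langle g-u_*,v\rangle_{-\beta}\qquad(v\in H_\beta).
$$

If $w=0$, it would give $\mathcal L(u_*;\mathbf f)=0$. Thus $w$ is a nonzero $L^2$ solution of the continuity equation that vanishes at $t=1$. Reversing time, we see that uniqueness of every streamline does not imply uniqueness of $L^2(\Omega)$ solutions. This holds for divergence-free $C^\alpha$ fields with $\alpha$ arbitrarily close to $1$.

## 6. Minimization in the $L^1$ norm

The function $w$ in Remark 5.6 is unbounded, by Lemma 5.1. This suggests measuring the residual in the space whose dual contains only bounded functions. Define

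$$
\mathcal L_1(v)=\|v_\beta+\gamma v-f\|_{L^1(\Omega)}+\|v-g\|_{L^1(\Gamma_-)} .
$$

The duality argument below follows the approach of [7].

**Theorem 6.1.** *Let $\beta$ be any Lagrangian field, and let $\gamma\in C^0(\bar\Omega)$, $f\in L^1(\Omega)$, and $g\in L^1(\Gamma_-)$. Let $u$ be the solution obtained by integrating (1.1) along streamlines. If $u_n\in\mathcal M(L,n)$ and $\mathcal L_1(u_n)-\inf_{\mathcal M(L,n)}\mathcal L_1\to0$, then*

$$
\|u-u_n\|_{L^1(\Omega)}\le e^{\|\gamma\|_\infty}\mathcal L_1(u_n)\to0 .
$$

*Proof.* For smooth functions, the inequality follows from (5.1) by solving the linear differential equation for the error on each streamline. It extends to Lipschitz functions by density.

By Proposition 2.1, it remains to show that the pairs $(v_\beta+\gamma v,\,v(0,\cdot))$, with $v\in C^1(\bar\Omega)$, are dense in $L^1(\Omega)\times L^1(D)$. Suppose that bounded functions $w$ and $z$ annihilate them:

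$$
\int_\Omega w\,(v_\beta+\gamma v)+\int_Dz\,v(0,\cdot)=0\qquad(v\in C^1(\bar\Omega)).
$$

Define a bounded function $\tilde w$ by

$$
\tilde w(t,X_t(a))=\int_t^1(\gamma w)(t',X_{t'}(a))\,dt' .
$$

If $v(0,\cdot)=0$, integration by parts along streamlines gives $\int\tilde w\,v_\beta=\int\gamma wv$. Hence $\int(w+\tilde w)v_\beta=0$ for all such $v$.

The time-reversed field is also Lagrangian, so Lemma 5.1 gives $w=-\tilde w$. Gronwall's inequality along streamlines then gives $w=0$, and consequently $z=0$. The Hahn–Banach theorem proves the required density. ∎

By (5.9), the corresponding residual need not tend to zero for any exponent $p\in(1,\infty)$. The minimizers then cannot converge to $u$ either. Indeed, in that example a minimizing sequence has residuals and inflow traces bounded in $L^p$. If it converged to $u$ in $L^1$, these would converge weakly to $0$ and $g$, and convex combinations would violate (5.9).
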